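\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\calL}{{\mathcal{L}}}
\newcommand{\Prob}{\mathbb{P}}

\title{Optimal Beliefs in Decision-Making Cascades:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits a binary hypothesis test in which two agents decide in turn, each using a personal belief in place of the prior. Seo, Raman, Rhim, Goyal, and Varshney characterized the beliefs that minimize the Bayes risk of the second agent. Under Gaussian noise, the first agent should understate the prior exactly when the belief of the second lies above a balance point set by the costs. We give a short, self-contained proof consisting of one conditioning, one reflection, and one integral identity. It needs no derivatives, no geometry of the error curve, and no monotonicity of the belief update.

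We then examine the clause of their theorem stating that the optimal beliefs are correct when the prior is at the balance point. It follows by symmetry when the optimal pair is unique, as the original notation presupposes. We prove this uniqueness for equal noise variances, and show by a counterexample that the clause is false if uniqueness is dropped altogether.
\end{abstract}

\section{Introduction} \label{sec:intro}
When agents decide one after another, an early decision is both an answer and a piece of advice. The rule that gives the best answer need not give the best advice. An agent who cares only about her own answer may therefore serve her successor better if she is mistaken about the prior.

Sequential decisions have been studied in economics, with an emphasis on herding \cite{Banerjee1992, SmithS2000}, and in detection theory, as tandem networks \cite{EkchianT1982, TangPK1991}. Rhim and Goyal \cite{RhimG2013} found that incorrect beliefs can lower the Bayes risk of the last agent, and derived an equation for the optimal belief of the first of two agents. Seo, Raman, Rhim, Goyal, and Varshney \cite{SeoRRGV2018} developed the theory for agents with different noise levels. Later work treats star networks \cite{SeoRV2019} and agents who misjudge the quality of the signals of others \cite{ArieliBMPT2023}.

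Our subject is the central result of \cite{SeoRRGV2018}: the description of the optimal beliefs under Gaussian noise \cite[Thm.~5]{SeoRRGV2018}, together with the equation for general likelihoods on which it rests \cite[Thm.~4]{SeoRRGV2018}. The proof given there, the only one we know for unequal variances, first differentiates the risk. A case analysis of chords of the convex error curve then reduces the question to whether the two thresholds of the second agent sum to more than one. This is settled by proving that the belief update is monotone, using the mean value theorem and Sampford's bound on the derivative of the inverse Mills ratio \cite{Sampford1953}. Such monotonicity can also be derived from log-concavity \cite{SmithST2021}.

The present proof keeps the sum of the thresholds as an intermediate quantity and replaces the arguments on both sides of it. The first agent matters only when the signal of the second falls between his thresholds, so her best belief is the posterior given that event. A reflection shows which hypothesis the event favors. Finally, multiplying the two equations that define the thresholds produces an integral of hyperbolic cosines, from which the required sign can be read off. No outside inequality is invoked.

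Several ingredients are old. Conditioning on the event that one's decision matters is the pivotal-voter argument \cite{AustenSmithB1996}, and it underlies the person-by-person optimality conditions for tandem networks \cite{EkchianT1982, TangPK1991}. The integral formula for the Mills ratio is standard (see, e.g., \cite{Yang2025}), and the statement of Lem.~\ref{lem:K} is a classical property of the probit weight function (cf.\ \cite{Sampford1953}). Our contribution is the short route through them.

Sec.~\ref{sec:model} sets up the model and Sec.~\ref{sec:update} records the decision rules. Secs.~\ref{sec:optimal} and \ref{sec:gauss} contain the entire proof, for general and Gaussian likelihoods respectively. Sec.~\ref{sec:balanced}, on which that proof does not depend, examines the uniqueness convention, and Sec.~\ref{sec:conclusion} concludes.

\section{Problem Description} \label{sec:model}
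We use the two-agent model of \cite{RhimG2013, SeoRRGV2018}, and keep its names Alexis and Blake for agents $1$ and $2$. The hypothesis $H\in\{0,1\}$ has prior $\Prob[H=0]=p_0$. Agent $n$ holds a belief $q_n\in(0,1)$ about this probability, sees a private signal $Y_n$, and announces a decision $\wh{H}_n$. Blake also sees $\wh{H}_1$.

Given $H=h$, the signals are independent with densities $f_n(\cdot|h)$, positive on an interval that does not depend on $h$. Signals are monotone and unbounded: the likelihood ratio $\calL_n(y)=f_n(y|1)/f_n(y|0)$ is strictly increasing and takes every value in $(0,\infty)$.

With error costs $c_{10},c_{01}>0$, the Bayes risk of the cascade is
\begin{align*}
R_2(q_1,q_2) &= c_{10}\,p_0\,\Prob[\wh{H}_2=1\mid H=0]\\
&\quad + c_{01}(1-p_0)\,\Prob[\wh{H}_2=0\mid H=1].
\end{align*}
An \emph{optimal pair} $(q_1^*,q_2^*)$ is a global minimizer of $R_2$. For $p_0\in\{0,1\}$ we also admit the pair $q_1=q_2=p_0$, in which both agents always announce the hypothesis they are sure of.

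\subsection{Notations}
We write $\Prob_h$ for probability given $H=h$, $\phi$ for the standard Gaussian density, and $Q(z)=\int_z^\infty\phi(u)\,du$. The function $\sgn$ takes values in $\{-1,0,1\}$, and integrals are oriented. Put
\begin{align*}
\tau(q)=\frac{c_{10}\,q}{c_{01}(1-q)}, \qquad p^*=\frac{c_{01}}{c_{01}+c_{10}},
\end{align*}
so that $\tau$ is strictly increasing and $\tau(p^*)=1$. The threshold $\lambda_n(q)$ is the solution of $\calL_n(\lambda)=\tau(q)$.

\section{Belief Update and Decision Rules} \label{sec:update}
Each agent performs the Bayes test that would be correct if his or her belief were the prior.

\subsection{The First Agent}
Alexis announces $1$ exactly when $Y_1>\lambda_1(q_1)$.

\subsection{The Second Agent}
Blake assumes that Alexis shares his belief and his likelihoods, and hence that her threshold is $m=\lambda_2(q_2)$. He updates his belief by Bayes' rule under this assumption. After $\wh{H}_1=1$ he announces $1$ when $Y_2>a$, and after $\wh{H}_1=0$ he announces $1$ when $Y_2>b$, where
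\begin{equation} \label{eqn:ab}
\begin{aligned}
\calL_2(a)&=\calL_2(m)\,\frac{\Prob_0[Y_2>m]}{\Prob_1[Y_2>m]},\\
\calL_2(b)&=\calL_2(m)\,\frac{\Prob_0[Y_2\le m]}{\Prob_1[Y_2\le m]}.
\end{aligned}
\end{equation}
The difference $f_2(y|1)-\calL_2(m)f_2(y|0)$ has the sign of $y-m$. Integrating it on each side of $m$ gives
\begin{align} \label{eqn:order}
\calL_2(a)<1<\calL_2(b),
\end{align}
so $a<b$. Thus Blake repeats the decision of Alexis on the event
\begin{align*}
D=\{a<Y_2\le b\},
\end{align*}
and disregards it otherwise. This event has positive probability under both hypotheses and does not depend on $q_1$.

\section{Optimal Belief} \label{sec:optimal}
Since Alexis is heeded only on $D$, she should act as though she knew that $D$ had occurred.

\begin{theorem}[{cf.\ \cite[Thm.~4]{SeoRRGV2018}}] \label{thm:general}
Fix $p_0,q_2\in(0,1)$. The unique minimizer of $R_2(\cdot,q_2)$ is $\pi=\Prob[H=0\mid D]$. In particular, every optimal pair satisfies
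\begin{align} \label{eqn:optimal}
\frac{q_1^*}{1-q_1^*}=\frac{p_0}{1-p_0}\,\frac{\Prob_0[D]}{\Prob_1[D]},
\end{align}
where $D$ is determined by $q_2^*$.
\end{theorem}
\begin{IEEEproof}
The cost incurred outside $D$ does not depend on $q_1$. Given $D$, the final decision is $\wh{H}_1$, the prior is $\pi$, and $Y_1$ has its original likelihoods by conditional independence. This is a single-agent test, and $R_2(q_1,q_2)-R_2(\pi,q_2)$ equals
\begin{align*}
\Prob[D]\,c_{01}(1-\pi)\int_{\lambda_1(\pi)}^{\lambda_1(q_1)}\bigl(\calL_1(y)-\tau(\pi)\bigr)f_1(y|0)\,dy.
\end{align*}
The integrand has the sign of $y-\lambda_1(\pi)$, so the integral is positive unless $q_1=\pi$.
\end{IEEEproof}

In the notation of \cite{SeoRRGV2018}, $a=\lambda_2^1$ and $b=\lambda_2^0$, so that $\Prob_0[D]=P_{e,2}^{\mathrm{I}_1}-P_{e,2}^{\mathrm{I}_0}$ and $\Prob_1[D]=P_{e,2}^{\mathrm{II}_0}-P_{e,2}^{\mathrm{II}_1}$. Hence \eqref{eqn:optimal} is exactly the equation stated there.

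\section{Gaussian Likelihoods} \label{sec:gauss}
From now on $Y_n=H+Z_n$, with independent noises $Z_n\sim\mathcal{N}(0,\sigma_n^2)$. Then
\begin{align*}
\calL_n(y)=e^{(y-1/2)/\sigma_n^2},\qquad \lambda_n(q)=\tfrac12+\sigma_n^2\log\tau(q).
\end{align*}
We need one fact about the Gaussian distribution.

\begin{lemma} \label{lem:K}
$K(z):=Q(z)Q(-z)/\phi(z)^2$ is a strictly increasing function of $|z|$.
\end{lemma}
\begin{IEEEproof}
We have
\begin{align*}
\frac{Q(z)}{\phi(z)}=\int_0^\infty\frac{\phi(z+u)}{\phi(z)}\,du=\int_0^\infty e^{-zu-u^2/2}\,du.
\end{align*}
Multiply this by the same formula at $-z$, and average over the exchange of the two integration variables:
\begin{align*}
K(z)=\int_0^\infty\!\!\int_0^\infty\cosh\bigl(z(u-v)\bigr)\,e^{-(u^2+v^2)/2}\,du\,dv.
\end{align*}
For $u\ne v$ the integrand is strictly increasing in $|z|$.
\end{IEEEproof}

\begin{theorem}[{cf.\ \cite[Thm.~5]{SeoRRGV2018}}] \label{thm:gauss}
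Let $\sigma_1,\sigma_2>0$ be arbitrary, and let $(q_1^*,q_2^*)$ be any optimal pair.
\begin{enumerate}
\item If $p_0\in(0,1)$, then $\sgn(p_0-q_1^*)=\sgn(q_2^*-p^*)$. That is, $q_1^*\le p_0$ if and only if $q_2^*\ge p^*$, and equality holds in both or in neither.
\item If $p_0=q_1^*=q_2^*$, then $p_0\in\{0,p^*,1\}$. The converse holds whenever the optimal pair is unique.
\end{enumerate}
\end{theorem}

In \cite{SeoRRGV2018}, the optimal beliefs are treated as single-valued functions of $p_0$, so uniqueness is implicit in the statement. We have made it explicit at the one place where it is used. Sec.~\ref{sec:balanced} shows that it cannot be omitted there.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:gauss}]
1) Let $m,a,b,D$ be determined by $q_2^*$. We claim that
\begin{align*}
\sgn(p_0-q_1^*)&\stackrel{\text{(i)}}{=}\sgn\bigl(\Prob_1[D]-\Prob_0[D]\bigr)\\
&\stackrel{\text{(ii)}}{=}\sgn(a+b-1)\\
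&\stackrel{\text{(iii)}}{=}\sgn\bigl(m-\tfrac12\bigr)=\sgn(q_2^*-p^*).
\end{align*}
Step (i) follows from \eqref{eqn:optimal}, and the last equality from $m=\lambda_2(q_2^*)$.

For (ii), the function $\Delta(y)=f_2(y|1)-f_2(y|0)$ is odd about $\frac12$, so its integral from $a$ to $1-a$ vanishes and
\begin{align} \label{eqn:reflect}
\Prob_1[D]-\Prob_0[D]=\int_{1-a}^{b}\Delta(y)\,dy.
\end{align}
By \eqref{eqn:order}, both limits lie in $(\frac12,\infty)$, where $\Delta>0$. The integral therefore has the sign of $b-(1-a)$.

For (iii), multiply the two equations in \eqref{eqn:ab} and substitute $\calL_2(m)=\phi(\frac{m-1}{\sigma_2})/\phi(\frac{m}{\sigma_2})$:
\begin{align} \label{eqn:product}
e^{(a+b-1)/\sigma_2^2}=\calL_2(a)\calL_2(b)=\frac{K(m/\sigma_2)}{K((m-1)/\sigma_2)}.
\end{align}
By Lem.~\ref{lem:K}, $a+b-1$ has the sign of $|m|-|m-1|$, which is that of $m-\frac12$.

2) If $p_0=q_1^*=q_2^*\in(0,1)$, then part 1 gives $p_0=p^*$. For the converse, if $p_0\in\{0,1\}$ then $(p_0,p_0)$ has zero risk and is optimal. If $p_0=p^*$, the two error probabilities carry equal weight in $R_2$. Define $\bar q$ by $\tau(\bar q)=1/\tau(q)$. Replacing $(q_1,q_2)$ by $(\bar q_1,\bar q_2)$ reflects $\lambda_1(q_1)$ and $m$ about $\frac12$, and by \eqref{eqn:ab} it sends $(a,b)$ to $(1-b,1-a)$. This is the relabeling $(H,Y_n,\wh{H}_n)\mapsto(1-H,1-Y_n,1-\wh{H}_n)$, which exchanges the two error probabilities. Hence
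\begin{align} \label{eqn:symmetry}
R_2(\bar q_1,\bar q_2)=R_2(q_1,q_2).
\end{align}
A unique minimizer is fixed by this symmetry, so it is $(p^*,p^*)$.
\end{IEEEproof}

The proof of part 1 uses neither the optimality of $q_2^*$ nor the Gaussian form of $Y_1$. The same sign rule thus describes the best predecessor for a Gaussian last agent of any belief.

\section{The Balanced Prior} \label{sec:balanced}
The proof of the theorem is complete, and we turn to its uniqueness convention at $p_0=p^*$. In \cite{SeoRRGV2018}, part 2 is deduced from part 1. However, part 1 says only that $q_1^*=p^*$ and $q_2^*=p^*$ hold together or fail together, which leaves open whether they hold.

At the level of first-order conditions no convention is needed. By \eqref{eqn:symmetry}, $R_2$ is an even, smooth function of the vector $(\log\tau(q_1),\log\tau(q_2))$, so $(p^*,p^*)$ is a stationary point for all $\sigma_1,\sigma_2$. Whether it is a global minimizer depends on the noise levels.

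\begin{theorem} \label{thm:balanced}
Let $p_0=p^*$.
\begin{enumerate}
\item For each $\sigma_2$ and all sufficiently large $\sigma_1$, the pair $(p^*,p^*)$ is not optimal.
\item If $\sigma_1=\sigma_2$, then $(p^*,p^*)$ is the unique optimal pair.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See App.~\ref{app:balanced}.
\end{IEEEproof}

Part 1 shows that the ``if'' clause in part 2 of \cite[Thm.~5]{SeoRRGV2018} is false when read as an unconditional claim about global minimizers. The reason is that Blake credits Alexis with his own accuracy. When she is much noisier than he is, it is better to make her decision nearly constant and to let his belief cancel its effect. Part 2 shows that with equal variances, the setting of \cite{RhimG2013}, the clause holds at $p^*$ without any assumption.

\section{Conclusion} \label{sec:conclusion}
The best belief for the first agent is the posterior given that the second agent follows her. Under Gaussian noise, the direction in which it departs from the prior is determined by the two identities \eqref{eqn:reflect} and \eqref{eqn:product}. These yield the characterization of \cite{SeoRRGV2018} for all costs and noise variances. At the balanced prior, correct beliefs are always stationary and are optimal whenever the optimum is unique, but they can be outperformed when the first agent is very noisy.

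\appendices
\section{Proof of Theorem \ref{thm:balanced}} \label{app:balanced}
Scale the costs so that $c_{10}p^*=c_{01}(1-p^*)=1$. Let
\begin{align*}
\rho(y)=\Prob_0[Y_2>y]+\Prob_1[Y_2\le y]
\end{align*}
be the risk of Blake acting alone with threshold $y$. Its unique minimizer is $y=\frac12$, and no test based on $Y_2$ alone does better.

1) As $q_1\to0$ with $q_2$ fixed, Alexis announces $1$ with probability tending to one, so $R_2\to\rho(a)$. As $q_2\to1$ we have $m\to\infty$. Since $M(z):=Q(z)/\phi(z)\sim1/z$ as $z\to\infty$, \eqref{eqn:ab} gives
\begin{align*}
\calL_2(a)=\frac{M(m/\sigma_2)}{M((m-1)/\sigma_2)}\to1,
\end{align*}
that is, $a\to\frac12$. Hence $\inf R_2\le\rho(\frac12)$ for every $\sigma_1$.

At $(p^*,p^*)$, the thresholds $a<\frac12<b$ do not depend on $\sigma_1$, and Alexis uses the threshold $\frac12$. As $\sigma_1\to\infty$, $\Prob_h[\wh{H}_1=1]\to\frac12$ for both $h$. Therefore
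\begin{align*}
R_2(p^*,p^*)\to\tfrac12\bigl(\rho(a)+\rho(b)\bigr)>\rho(\tfrac12),
\end{align*}
which proves part 1.

2) Write $\sigma$ and $\calL$ for the common standard deviation and likelihood ratio. Let $S(t)$ be the least risk of any test based on $(\wh{H}_1,Y_2)$ when Alexis uses the threshold $t$. It is attained by the likelihood ratio test, whose thresholds $a_t<\frac12<b_t$ satisfy
\begin{align*}
\calL(a_t)=\frac{\Prob_0[Y_1>t]}{\Prob_1[Y_1>t]},\qquad
\calL(b_t)=\frac{\Prob_0[Y_1\le t]}{\Prob_1[Y_1\le t]}.
\end{align*}
We have $R_2(q_1,q_2)\ge S(\lambda_1(q_1))$, and comparison with \eqref{eqn:ab} shows that equality holds at $(p^*,p^*)$. It suffices to prove that $\frac12$ is the unique minimizer of $S$. Indeed, $(p^*,p^*)$ is then optimal, every optimal pair has $q_1^*=p^*$, and part 1 of Thm.~\ref{thm:gauss} forces $q_2^*=p^*$.

The function $S$ is continuous. It is at most $\rho(\frac12)$, because $\wh{H}_1$ may be ignored. It tends to $\rho(\frac12)$ as $t\to\pm\infty$, because $\wh{H}_1$ then takes a fixed value with probability tending to one. So $S$ has a minimizer. Let $t$ be any minimizer, and put
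\begin{align*}
D=\{a_t<Y_2\le b_t\},\quad c=\frac{a_t+b_t}{2},\quad r=\frac{b_t-a_t}{2\sigma}.
\end{align*}
The threshold $t$ must remain optimal when $a_t,b_t$ are held fixed. The proof of Thm.~\ref{thm:general} applies to any fixed thresholds $a<b$, so $\calL(t)=\Prob_0[D]/\Prob_1[D]$. By \eqref{eqn:reflect},
\begin{align} \label{eqn:opposite}
\sgn(t-\tfrac12)=-\sgn(c-\tfrac12).
\end{align}

We now evaluate $\calL(t)\calL(c)$ in two ways. As in \eqref{eqn:product},
\begin{align*}
\bigl(\calL(t)\calL(c)\bigr)^2=\calL(t)^2\calL(a_t)\calL(b_t)=\frac{K(t/\sigma)}{K((t-1)/\sigma)},
\end{align*}
so $\calL(t)\calL(c)-1$ has the sign of $t-\frac12$. On the other hand, $\Prob_h[D]=\phi(\frac{c-h}{\sigma})\,C(\frac{c-h}{\sigma})$, where
\begin{align*}
C(z)=\int_{-r}^{r}\cosh(zu)\,e^{-u^2/2}\,du
\end{align*}
is strictly increasing in $|z|$. Thus
\begin{align*}
\calL(t)\calL(c)=\frac{\Prob_0[D]}{\Prob_1[D]}\,\calL(c)=\frac{C(c/\sigma)}{C((c-1)/\sigma)},
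\end{align*}
so $\calL(t)\calL(c)-1$ also has the sign of $c-\frac12$. Hence $t-\frac12$ and $c-\frac12$ have the same sign, and \eqref{eqn:opposite} gives $t=\frac12$.

\end{document}
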